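# Exact Error Asymptotics for Robust Hypothesis Testing with Abstention

Claude

*Autonomous unpublished manuscript*

**Abstract.** A detector must choose between two distributions from samples that an adversary may have partly replaced, and it may abstain when attacked. Managoli, Sahasranand and Prabhakaran found the achievable exponents of the four resulting errors, on finite alphabets, under three contamination models. We determine the achievable error probabilities themselves, to within a factor $1+o(1)$. The result covers all three models and every standard Borel alphabet. It also covers detectors that are required to decide under a smaller level of contamination. In one degenerate boundary case our two bounds differ by a factor $2+o(1)$.

## I. Introduction

A detector that can pass a doubtful case to a human operator should rarely do so on clean data, and should rarely be misled by corrupted data. Managoli, Sahasranand and Prabhakaran [1] formalised these requirements for two simple hypotheses. On finite alphabets, they characterised the four error exponents under memoryless ingress, fixed weight uniform ingress and strong contamination. They also proposed, but did not analyse, a refinement in which abstention is permitted only above a corruption threshold. Exponents determine error probabilities only up to a factor $e^{o(n)}$, and our aim is to find that factor.

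Several lines of earlier work are relevant. The reject option goes back to Chow [2]. Huber [3] showed that clipped likelihood ratio tests are minimax under mixture contamination. Exponents against distortion-limited adversaries, without abstention, were obtained in [4], [5]. Yu [6] obtained exponents for the related transport problem of Strassen on Polish spaces. Vallinayagam, Pensia and Jog [7] compare the sample complexities of adaptive and oblivious contamination up to constant factors. Without contamination, sub-exponential factors were studied by Bahadur and Ranga Rao [8] and Csiszár and Longo [9]; see [10] for finite-sample bounds. We borrow clipping from [3], exponential tilting from [8], lower bounds by coupling from Strassen [11], and the Fourier method for local limit theorems from Stone [12].

Our main result, Theorem 2, gives the region of achievable quadruples of error probabilities, for the problem of [1] and for its refinement. It needs no moment or smoothness assumptions. It also reveals two effects that exponents miss.

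- The two adversarial error probabilities can trade off against each other, although their exponents do not.
- With a fixed number of corruptions, thresholding the clipped log-likelihood ratio is in general suboptimal. The optimal constant requires a correction that depends on how many samples were clipped.

*Notation.* Logarithms are natural. For a finite measure $\nu$, we write $|\nu|$ for its mass, $\bar\nu=\nu/|\nu|$ and $\nu(f)=\int f\,d\nu$. Let $[x]_a^b=\min\{\max\{x,a\},b\}$. A positive sequence *has rate* $\lambda$ if it equals $\exp(-n\lambda+o(\sqrt n))$. Inequalities between vectors are coordinatewise.

## II. Problem Statement

Let $P_0\ne P_1$ be mutually absolutely continuous distributions on a standard Borel space $\mathcal X$. Put $L=dP_1/dP_0\in(0,\infty)$. Under $\mathcal H_i$, the $n$ samples are i.i.d. $P_i$. An adversary of level $\varepsilon\in[0,1)$ may replace the samples at the following locations.

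- *Memoryless ingress:* each location, independently with probability $\varepsilon$.
- *Fixed weight uniform ingress:* a uniformly random set of $m(\varepsilon)=\lceil n\varepsilon\rceil$ locations.
- *Strong contamination:* any $m(\varepsilon)=\lfloor n\varepsilon\rfloor$ locations of its choice.

Random locations are independent of the samples, and the adversary sees both. For Borel $\psi:\mathcal X^n\to[0,1]$, let $\overline{\mathbb E}_{i,\varepsilon}[\psi]$ be the expectation under $\mathcal H_i$ of the supremum of $\psi$ over all sequences the adversary can produce. These suprema are universally measurable, since their strict superlevel sets are projections of Borel sets.

A detector declares $i$ with probability $\phi_i$, where $\phi_0+\phi_1\le1$, and otherwise abstains. Fix $0\le\varepsilon'<\varepsilon<1$. The four errors are
$$
\begin{aligned}
E_{1\perp|0}&=\overline{\mathbb E}_{0,\varepsilon'}[1-\phi_0],&
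E_{0\perp|1}&=\overline{\mathbb E}_{1,\varepsilon'}[1-\phi_1],\\
E^{\sf adv}_{1|0}&=\overline{\mathbb E}_{0,\varepsilon}[\phi_1],&
E^{\sf adv}_{0|1}&=\overline{\mathbb E}_{1,\varepsilon}[\phi_0].
\end{aligned}
$$
The setting of [1] is $\varepsilon'=0$ with $\mathcal X$ finite. Let $\Lambda$ be the set of positive quadruples $\lambda$ for which some sequence of detectors has $\liminf-\frac1n\log E\ge\lambda$ in each coordinate.

We reduce this to problems without abstention. In the *pair problem* $(\varepsilon_0,\varepsilon_1)$, a test $\psi$ has errors $\alpha=\overline{\mathbb E}_{0,\varepsilon_0}[\psi]$ and $\beta=\overline{\mathbb E}_{1,\varepsilon_1}[1-\psi]$. Define
$$
\mathsf{Risk}_n(t)=\inf_\psi\,(\alpha+e^{-t}\beta).
$$
Every detector supplies tests for three pair problems.

| Problem | Levels | Test | Errors at most |
|---|---|---|---|
| I | $(\varepsilon,\varepsilon')$ | $\phi_1$ | $(E^{\sf adv}_{1\vert0},E_{0\perp\vert1})$ |
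| II | $(\varepsilon',\varepsilon)$ | $1-\phi_0$ | $(E_{1\perp\vert0},E^{\sf adv}_{0\vert1})$ |
| III | $(\varepsilon',\varepsilon')$ | $\phi_1$ | $(E_{1\perp\vert0},E_{0\perp\vert1})$ |

Conversely, given three tests, put $\phi_1=\psi^{\rm I}\psi^{\rm III}$ and $\phi_0=(1-\psi^{\rm II})(1-\psi^{\rm III})$. The union bound gives
$$
(E_{1\perp|0},E_{0\perp|1},E^{\sf adv}_{1|0},E^{\sf adv}_{0|1})
\le(\alpha^{\rm II}+\alpha^{\rm III},\ \beta^{\rm I}+\beta^{\rm III},\ \alpha^{\rm I},\ \beta^{\rm II}).\tag{1}
$$

For a pair problem, let $\kappa=1-\varepsilon_0-\varepsilon_1$. Let $\theta_i=1-\varepsilon_i$ in the ingress models and $\theta_i=1$ under strong contamination. Call the problem *separated* if
$$
P_0(\min\{\theta_0,\theta_1L\})<\kappa.\tag{2}
$$

## III. Memoryless Ingress Contamination

In this model, Huber's construction [3] removes the adversary from a pair problem. Choose $a^\circ,b^\circ$ so that
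$$
Q_0=\theta_0\max\{1,L/b^\circ\}P_0,\qquad Q_1=\theta_1\max\{L,a^\circ\}P_0
$$
are probability measures, with $b^\circ=\infty$ if $\varepsilon_0=0$ and $a^\circ=0$ if $\varepsilon_1=0$. The law $Q_i$ does not depend on $\varepsilon_{1-i}$.

**Claim 1** (after [3]). *If the problem is separated, then $Q_0\ne Q_1$, and $\mathsf{Risk}_n(t)$ equals the risk of the uncontaminated problem $Q_0$ versus $Q_1$. Otherwise every test has $\alpha+\beta\ge1$.*

*Proof.* Under $\mathcal H_i$, the adversary can make the observations i.i.d. from any law that is at least $\theta_iP_i$. Condition (2) is equivalent to $P_0(\max\{\theta_0,\theta_1L\})>1$, which says that no law is available under both hypotheses. This gives $Q_0\neq Q_1$ and the last assertion.

The same inequality gives $a^\circ<\theta_0/\theta_1<b^\circ$, so $dQ_1/dQ_0$ is proportional to $[L]_{a^\circ}^{b^\circ}$. Against a likelihood ratio test for $(Q_0,Q_1)$, the best attack inserts points with $L>b^\circ$ under $\mathcal H_0$ and points with $L<a^\circ$ under $\mathcal H_1$. The attacks producing $Q_0$ and $Q_1$ do exactly this. ∎

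For a separated problem in this model, all objects in the next section are to be formed from $(Q_0,Q_1)$ with both levels equal to zero. The results of that section then apply.

## IV. Fixed Weight Uniform Ingress and Strong Contamination

We treat these models together. Put $m_i=m(\varepsilon_i)$ and $k=n-m_0-m_1$. Under fixed weight ingress, the *clean sample* consists of the $n_i=n-m_i$ points the adversary cannot touch. Under strong contamination, it consists of all $n_i=n$ original points. Put $d_i=n_i-k$ and $\delta_i=\theta_i-\kappa$, so that $d_i=n\delta_i+O(1)$.

Assume (2) and fix $s\in(0,1)$. Define $a,b,Z$ by
$$
\begin{gathered}
a^{-s}P_0((a-L)_+)=\delta_0Z,\qquad b^{-s}P_0((L-b)_+)=\delta_1Z,\\
P_0(\min\{La^{-s},L^{1-s},b^{1-s}\})=\kappa Z.
\end{gathered}\tag{3}
$$
If $\delta_0=0$, replace the first equation by $a=0$. If $\delta_1=0$, replace the second by $b=\infty$. Throughout, terms with coefficient zero and factors with exponent zero are omitted. Set
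$$
g=[L]_a^b,\quad f=\log g,\quad q=\frac{g^{1-s}P_0}{Z},\quad p=\frac{g^{-s}P_1}{Z},\quad c=\min\{q,p\},
$$
$$
\lambda_0(s)=\theta_0D(\bar q\|P_0),\qquad\lambda_1(s)=\theta_1D(\bar p\|P_1).
$$

**Claim 2.** *System (3) has a unique solution, and $a<b$. We have $|q|=\theta_0$, $|p|=\theta_1$ and $|c|=\kappa$. The function $f$ is not a.s. constant and has all moments under $q$ and $p$. The functions $\lambda_i$ are continuous, with $\lambda_1(0+)=\lambda_0(1-)=0$.*

The proof is in Appendix A.

The sub-exponential factor comes from a Gaussian problem of dimension at most four. Partition $\mathcal X$ into the *cells*
$$
B=\{L<a\},\quad B^\circ=\{L=a\},\quad M=\{a<L<b\},\quad T^\circ=\{L=b\},\quad T=\{L>b\}.
$$
Alter $L$ on a null set so that null cells are empty, and let $J$ be the set of remaining cells. Since $dp/dq=L/g$, we have $p<q$ on $B$, $p>q$ on $T$, and $p=q$ elsewhere.

Let $H=\{\xi\in\mathbb R^J:\sum_j\xi_j=0\}$, with Lebesgue measure in any $|J|-1$ coordinates. For a measure $\nu$ with cell masses $\nu_j>0$, the Gaussian limit of the multinomial law has density
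$$
\gamma_\nu(\xi)=(2\pi)^{-(|J|-1)/2}\Big(\frac{|\nu|}{\prod_j\nu_j}\Big)^{1/2}\exp\Big(-\sum_j\frac{\xi_j^2}{2\nu_j}\Big).
$$
Let $f_j$ be the $c$-average of $f$ on cell $j$, and let $\sigma^2=\int_M(f-f_M)^2dc$. Let $\omega$ be the measure on $H$ whose density is the $\mathcal N(0,\sigma^2)$ density evaluated at $\sum_jf_j\xi_j$. If $\sigma=0$, take the limit as $\sigma\downarrow0$, which is a multiple of Lebesgue measure on $\{\sum_jf_j\xi_j=0\}$. Write $H'$ for the support of $\omega$, and put
$$
\Gamma_q=\gamma_q\,\omega,\qquad\Gamma_p=\gamma_p\,\omega,\qquad\rho=\gamma_p/\gamma_q.
$$

Atoms of $L$ at $a$ or $b$ impose a monotonicity constraint. Let $\mathcal C\subset H'$ be the cone generated by those of $\mathbf e_{B^\circ}-\mathbf e_B$ and $\mathbf e_T-\mathbf e_{T^\circ}$ whose cells exist, where $\mathbf e_j$ are the unit vectors. Call a function *increasing* if adding an element of $\mathcal C$ to its argument never decreases it.

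We use isotonic regression, that is, conditional expectation given the $\sigma$-lattice of increasing Borel sets [13]. It provides an increasing, $\Gamma_q$-integrable function $\rho^*$ on $H'$ such that, for bounded Borel $\psi$,
$$
\begin{aligned}
\Gamma_p(\psi)&\le\Gamma_q(\rho^*\psi)&&\text{if $\psi$ is increasing},\\
\Gamma_p(\psi)&=\Gamma_q(\rho^*\psi)&&\text{if $\psi$ is a function of $\rho^*$}.
\end{aligned}\tag{4}
$$
In particular, $\rho^*>0$ a.e. If $L$ has no atom at $a$ or $b$, then $\rho^*=\rho$.

Finally, put
$$
C_0=(\theta_0Z)^{n_0}a^{-(1-s)d_0},\qquad C_1=(\theta_1Z)^{n_1}b^{sd_1},\qquad\tau=t+\log(C_0/C_1).
$$
If $f$ is non-lattice, let $\mu_t$ be Lebesgue measure on $\mathbb R$. If $f\in f_*+\ell\mathbb Z$ a.s. with $\ell$ maximal, let $\mu_t$ be $\ell$ times counting measure on $kf_*-\tau+\ell\mathbb Z$. Define
$$
I(\mu)=\iint\min\{e^{-(1-s)z},\rho^*(\xi)e^{sz}\}\,\mu(dz)\,\Gamma_q(d\xi),
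$$
$$
R_n(t)=\frac{C_0^sC_1^{1-s}e^{-(1-s)t}}{\sqrt n}\,I(\mu_t).
$$
In the lattice case, $I(\mu_t)$ is a positive, continuous, periodic function of the offset. So it is always bounded above and away from zero.

**Theorem 1.** *If $t=n(\lambda_0(s)-\lambda_1(s))+o(\sqrt n)$, then*
$$
\mathsf{Risk}_n(t)=(1+o(1))R_n(t).
$$
*If $f$ is non-lattice, then $I(\mu_t)=G/(s(1-s))$, where $G=\Gamma_q((\rho^*)^{1-s})$. If $L$ has no atom at $a$ or $b$, then $G=(2\pi V)^{-1/2}$, where*
$$
V=\frac{|r|\,r(f^2)-r(f)^2}{\theta_0^s\theta_1^{1-s}}\prod_{j\in J}\frac{q_j^sp_j^{1-s}}{r_j},\qquad\frac1{r_j}=\frac s{q_j}+\frac{1-s}{p_j},\tag{5}
$$
*and $r$ is the measure equal to $(r_j/c_j)c$ on cell $j$.*

Both bounds start from a change of measure. For a point $x$ in cell $j$, put $w(x)=(f(x),\mathbf e_j)$. Let $w_B=(\log a,\mathbf e_B)$ and $w_T=(\log b,\mathbf e_T)$. For clean samples $x^{n_0}$ and $y^{n_1}$, put
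$$
W_0=\sum_iw(x_i)-d_0w_B,\qquad W_1=\sum_iw(y_i)-d_1w_T.
$$
Each has the form $W=(F,N)$ with $\sum_jN_j=k$. For such a vector, set
$$
S(W)=F-\tau,\qquad\xi(W)=(N_j-k\bar c_j)_{j\in J}/\sqrt n.
$$
Write $(S_i,\xi_i)$ for the values at $W_i$. For nonnegative $u,v$, direct substitution gives
$$
P_0^{n_0}(u)+e^{-t}P_1^{n_1}(v)=C_0^sC_1^{1-s}e^{-(1-s)t}\Big[\bar q^{n_0}(ue^{-(1-s)S_0})+\bar p^{n_1}(ve^{sS_1})\Big].\tag{6}
$$
Since $q(f)=c(f)+\delta_0\log a$ and $p(f)=c(f)+\delta_1\log b$, we also have
$$
\log C_0=n\big((1-s)c(f)-\lambda_0\big)+O(1),\qquad\log C_1=-n\big(sc(f)+\lambda_1\big)+O(1).\tag{7}
$$
For $t$ as in the theorem, it follows that $\tau=nc(f)+o(\sqrt n)$. Under the tilted laws, $S_i$ therefore has mean $o(\sqrt n)$ and $\xi_i$ has mean $o(1)$.

It suffices to argue along subsequences on which the lattice offset converges modulo $\ell$. We may thus assume $\mu_t\to\mu$.

**Claim 3.** *If $\varphi$ is continuous and $\sup_{z,\xi}(1+z^2)|\varphi(z,\xi)|<\infty$, then*
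$$
\sqrt n\,\bar q^{n_0}(\varphi(S_0,\xi_0))\to(\mu\otimes\Gamma_q)(\varphi),\qquad
\sqrt n\,\bar p^{n_1}(\varphi(S_1,\xi_1))\to(\mu\otimes\Gamma_p)(\varphi).
$$
*This remains true if a part of $M$ of vanishing probability is reassigned to other cells and the centring $\bar c_j$ is updated.*

*Achievability.* We add a function of the cell counts to the clipped log-likelihood ratio. The difficulty is that the adversary can alter these counts cheaply by using points near a clipping level. To prevent this, reassign each point of $M$ with $f\ge\log b-n^{-1/4}$ to the next existing cell above $M$. Reassign each point of $M$ with $f\le\log a+n^{-1/4}$ to the next existing cell below $M$.

Let $h$ be bounded, Lipschitz and increasing on $H$, and put $\Phi(W)=S(W)+h(\xi(W))$. For large $n$, adding $w_T-w(x)$ to $W$ never decreases $\Phi$. Indeed, if $x$ is assigned to $T$ or $T^\circ$, neither term of $\Phi$ decreases. Otherwise $S$ gains at least $n^{-1/4}$, while $h$ changes by $O(n^{-1/2})$. The same holds for adding $w(x)-w_B$.

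From the observed sequence $\tilde x^n$, compute
$$
W=\sum_iw(\tilde x_i)-m_0w_T-m_1w_B.
$$
Under $\mathcal H_0$, the difference $W_0-W$ is a sum over the $m_0$ attacked locations. Each term is $w_T-w(\tilde x_i)$ under fixed weight ingress, and $(w_T-w(\tilde x_i))+(w(x_i)-w_B)$ under strong contamination. The situation under $\mathcal H_1$ is symmetric. Thus every attack satisfies
$$
\Phi(W)\le\Phi(W_0)\ \text{ under }\mathcal H_0,\qquad\Phi(W)\ge\Phi(W_1)\ \text{ under }\mathcal H_1.\tag{8}
$$
Appendix B takes $h$ close to $\log\rho^*$ and deduces $\mathsf{Risk}_n(t)\le(1+o(1))R_n(t)$.

With $h=0$ and the test $\mathbf 1\{\Phi(W)\ge0\}$, each expectation on the right of (6) is at most one. Hence, for large $n$ and every real $t$,
$$
\mathsf{Risk}_n(t)\le2C_0^sC_1^{1-s}e^{-(1-s)t}.\tag{9}
$$

*Converse.* A *cover* is a pair of symmetric functions $u:\mathcal X^{n_0}\to[0,1]$ and $v:\mathcal X^{n_1}\to[0,1]$ such that $u(x)+v(y)\ge1$ whenever the multisets $x,y$ share at least $k$ points.

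For a function $\psi$, let $\psi^{[\varepsilon]}$ be the supremum of its permutation average over all level-$\varepsilon$ attacks, as a function of the clean sample. An average of suprema is at least the supremum of the average, so
$$
P_i^{n_i}(\psi^{[\varepsilon_i]})\le\overline{\mathbb E}_{i,\varepsilon_i}[\psi].
$$
Two clean samples that share $k$ points can be turned into the same observed multiset. Therefore $(\psi^{[\varepsilon_0]},(1-\psi)^{[\varepsilon_1]})$ is a cover. For memoryless ingress, $\psi^{[\varepsilon]}$ is just the permutation average, integrated against $Q_i^n$.

Call a sequence of pairs of sets $(\mathcal G_0,\mathcal G_1)$ *typical* if $\bar q^{n_0}(\mathcal G_0^c)+\bar p^{n_1}(\mathcal G_1^c)=o(n^{-1/2})$.

**Claim 4.** *For $t$ as in Theorem 1, any covers and any typical sets,*
$$
P_0^{n_0}(u\mathbf 1_{\mathcal G_0})+e^{-t}P_1^{n_1}(v\mathbf 1_{\mathcal G_1})\ge(1-o(1))R_n(t).
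$$

The proof is in Appendix C. Taking the whole spaces as the typical sets gives the converse of Theorem 1. Smaller typical sets will let us add the errors forced by different pair problems.

**Remark 1.** The correction $h$ is necessary. Suppose $\varepsilon_0+\varepsilon_1>0$, $L$ has no atom at $a$ or $b$, and $f$ is non-lattice and not constant on $M$. For constant $h$, the adversary attains equality in (8) outside an event of exponentially small tilted probability. By Claim 3, the best threshold on $\sum_if(\tilde x_i)$ then has $|\Gamma_q|^s|\Gamma_p|^{1-s}$ in place of $G$. This is strictly larger by Hölder's inequality, because $\rho$ is not constant on $H'=H$.

## V. The Trade-off Among the Four Errors

This section applies to all three models. We first identify the exponents.

**Claim 5.** *Positive exponents $(x_0,x_1)$ are achievable in a pair problem if and only if the problem is separated and $(x_0,x_1)\le(\lambda_0(s),\lambda_1(s))$ for some $s\in(0,1)$. If either coordinate inequality is strict, then exponents strictly larger in both coordinates are achievable.*

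By the table and (1), $\Lambda$ consists of the quadruples whose three pairs satisfy Claim 5.

Fix $\lambda\in\Lambda$. Call a pair problem *tight* if its pair of exponents equals $(\lambda_0(s),\lambda_1(s))$ for some $s$, and *slack* otherwise. For a tight problem, fix such an $s$ and define
$$
\mathcal K_n=\{(\alpha,\beta)\in[0,\infty)^2:\ \alpha+e^{-t}\beta\ge R_n(t)\text{ for all }t\in\mathbb R\}.
$$
For a slack problem, put $\mathcal K_n=[0,\infty)^2$. Let
$$
\mathcal Q_n=\big\{(\alpha^{\rm II}+\alpha^{\rm III},\ \beta^{\rm I}+\beta^{\rm III},\ \alpha^{\rm I},\ \beta^{\rm II}):\ (\alpha^{j},\beta^{j})\in\mathcal K_n^{j}\text{ for }j={\rm I,II,III}\big\}.
$$
Call $\lambda$ *degenerate* if problem III is tight and its function $f$ a.s. takes at most three values. For $\varepsilon'=0$, this means that the non-adversarial exponents lie on the Hoeffding boundary and $L$ takes at most three values.

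**Theorem 2.** *Consider any of the three models. Let $\lambda\in\Lambda$, and let $\mathbf E_n$ be quadruples whose coordinates have rates $\lambda$. For every $\eta>0$, the following hold for all sufficiently large $n$.*

*(a) If $\mathbf E_n\in\mathcal Q_n$, then some detector has errors at most $(1+\eta)\mathbf E_n$.*

*(b) If some detector has errors at most $\mathbf E_n$, then $(1+\eta)\mathbf E_n\in\mathcal Q_n$. For degenerate $\lambda$, the factor $1+\eta$ here is replaced by $2+\eta$.*

**Remark 2.** For a tight problem with non-lattice $f$, optimising over $t$ shows that $\mathcal K_n$ is the set
$$
\alpha^s\beta^{1-s}\ge K_n:=\frac{G\,C_0^sC_1^{1-s}}{s^{1-s}(1-s)^s\sqrt n}.
$$
For lattice $f$, this description holds up to constant factors. If III is slack, the constraints from I and II decouple. If moreover I is tight, the requirement $E_{0\perp|1}\le e^{-n\lambda_1(s)}$ gives an optimal $E^{\sf adv}_{1|0}$ of exact order $n^{-1/(2s)}e^{-n\lambda_0(s)}$.

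**Remark 3.** Suppose all three problems are tight and non-lattice, with parameters $s_1,s_2,s_3$. Then $\mathcal Q_n$ is described by
$$
\left[E_{1\perp|0}-\Big(\frac{K_n^{\rm II}}{(E^{\sf adv}_{0|1})^{1-s_2}}\Big)^{\frac1{s_2}}\right]^{s_3}
\left[E_{0\perp|1}-\Big(\frac{K_n^{\rm I}}{(E^{\sf adv}_{1|0})^{s_1}}\Big)^{\frac1{1-s_1}}\right]^{1-s_3}\ge K_n^{\rm III},
$$
with both brackets positive. On the boundary, with the first two errors fixed, lowering one adversarial error forces the other to rise. In contrast, [1] showed that the two adversarial exponents do not constrain each other.

The next claim converts risks into error pairs. It is proved, together with Claim 5, in Appendix D.

**Claim 6.** *In a tight problem, let $(\alpha_n,\beta_n)$ have rates $(\lambda_0(s),\lambda_1(s))$. Fix $\eta>0$ and typical sets. For all large $n$:*

*(i) If $(\alpha_n,\beta_n)\in\mathcal K_n$, some test has errors at most $(1+\eta)(\alpha_n,\beta_n)$.*

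*(ii) If a cover has $P_0^{n_0}(u\mathbf 1_{\mathcal G_0})\le\alpha_n$ and $P_1^{n_1}(v\mathbf 1_{\mathcal G_1})\le\beta_n$, then $(1+\eta)(\alpha_n,\beta_n)\in\mathcal K_n$.*

To prove Theorem 2, write $\mathbf E_n=(\alpha,\beta,\alpha^{\rm I},\beta^{\rm II})$. The sets $\mathcal K_n$ and $\mathcal Q_n$ are closed under increasing coordinates. Since $\eta$ is arbitrary, it suffices to obtain the factor $(1+\eta)(1+2\eta)$.

*Achievability.* Decompose $\mathbf E_n$ as in the definition of $\mathcal Q_n$. Add $\eta\alpha$ to each of $\alpha^{\rm II},\alpha^{\rm III}$ and $\eta\beta$ to each of $\beta^{\rm I},\beta^{\rm III}$. All six numbers now have the prescribed rates. Claim 6(i) supplies tests for the tight problems, and Claim 5 supplies tests for the slack ones. Combine them using (1).

*Converse.* Given a detector, put
$$
u=\phi_1^{[\varepsilon]},\quad v=(1-\phi_1)^{[\varepsilon']},\quad u'=(1-\phi_0)^{[\varepsilon']},\quad v'=\phi_0^{[\varepsilon]}.
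$$
Then $(u,v)$, $(u',v')$ and $(u',v)$ are covers for I, II and III respectively. Apply Claim 6(ii) with $\alpha^{\rm II}=\alpha^{\rm III}=\alpha$ and $\beta^{\rm I}=\beta^{\rm III}=\beta$. This gives $2(1+\eta)\mathbf E_n\in\mathcal Q_n$, which settles the degenerate case.

Now let $\lambda$ be non-degenerate, and suppose I and III are both tight. We show that $\bar p^{\rm I}\ne\bar p^{\rm III}$. Both are tilts of the same law, so equality would make $s_1f^{\rm I}-s_3f^{\rm III}$ constant. Consider the set where $f^{\rm III}$ lies strictly between its essential bounds. Neither likelihood ratio is clipped there, and $L$ is not constant there by non-degeneracy. Hence $s_1=s_3$, and the two clipped ratios coincide a.s.

But the clipped ratio $g$ and the parameter $s$ determine
$$
\frac{\delta_1}{\kappa}=\frac{P_0(g^{-s}(L-g)_+)}{P_0(g^{-s}\min\{L,g\})},
$$
which is strictly increasing in $\varepsilon_0$. In the memoryless model, $g=[L]_{a^\circ}^{b^\circ}$ determines $1/(1-\varepsilon_0)=P_0(\max\{1,L/g\})$. Either way we obtain $\varepsilon=\varepsilon'$, a contradiction.

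Threshold the empirical frequency of a set on which $\bar p^{\rm I}$ and $\bar p^{\rm III}$ differ. This gives $\mathcal G\subset\mathcal X^{n_1}$ whose probability tends exponentially to one under the first law and to zero under the second. If instead I is slack, take $\mathcal G=\varnothing$. If I is tight and III is slack, take $\mathcal G=\mathcal X^{n_1}$. Put
$$
\beta^{\rm I}=P_1^{n_1}(v\mathbf 1_{\mathcal G})+\eta\beta,\qquad\beta^{\rm III}=P_1^{n_1}(v\mathbf 1_{\mathcal G^c})+\eta\beta.
$$
Both have the rate of $\beta$, and their sum is at most $(1+2\eta)\beta$. Split $u'$ between II and III symmetrically. Claim 6(ii), applied to each tight problem, gives $(1+\eta)(1+2\eta)\mathbf E_n\in\mathcal Q_n$. ∎

## Appendix A: Proof of Claim 2

The left side of the first equation in (3) is $a^{1-s}P_0((1-L/a)_+)$. It is continuous, strictly increasing where positive, and takes every positive value. The left side of the second equation is continuous, strictly decreasing where positive, and takes every positive value. So these equations define a nondecreasing $a(Z)$ and a nonincreasing $b(Z)$.

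The left side of the third equation is then positive, continuous and nonincreasing in $Z$. Since $\kappa>0$, there is exactly one solution. Strict monotonicity and joint continuity of the equations make the solution continuous in $s$.

Suppose $a\ge b$. Then
$$
\min\{La^{-s},b^{1-s}\}\le(La^{-s})^{1-s}(b^{1-s})^s\le L^{1-s},
$$
so $\kappa Z=P_0(\min\{La^{-s},b^{1-s}\})$. Adding the first equation gives $\theta_0Z\ge b^{1-s}$. Adding the second instead gives $\theta_1Z\ge a^{-s}$. Hence $\kappa\le P_0(\min\{\theta_1L,\theta_0\})$, contradicting (2).

With $a<b$, system (3) says that $|q-c|=\delta_0$, $|p-c|=\delta_1$ and $|c|=\kappa$. This gives the stated masses. If $f$ were constant, we would have $q=\theta_0P_0$ and $p=\theta_1P_1$, again contradicting (2).

For each integer $j\ge0$, we have $g^{1-s}|f|^j=O(1+L)$ and $g^{-s}|f|^j=O(1+1/L)$, locally uniformly in $s$. Since $P_0(L)=P_1(1/L)=1$, all moments are finite. Dominated convergence gives continuity of $\lambda_0$ and $\lambda_1$.

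Finally, $g/[1]_a^b$ lies between $1$ and $L$. For $s<1/2$, Jensen's inequality therefore gives
$$
D(\bar p\|P_1)\le\log\frac{P_1(g^{-2s})}{P_1(g^{-s})^2}\le\log\frac{P_1(\max\{1,L^{-2s}\})}{P_1(\min\{1,L^{-s}\})^2}.
$$
The right side tends to zero as $s\downarrow0$. The limit $\lambda_0(1-)=0$ is symmetric. ∎

## Appendix B: Proofs for Achievability

*Proof of Claim 3.* We treat $\bar q$; the proof for $\bar p$ is identical. The vector $(S_0/\sqrt n,\xi_0)$ converges in law to a centred Gaussian $(S,\xi)$. Here $\xi$ has density $\gamma_q$, and $S-\sum_jf_j\xi_j$ is an independent $\mathcal N(0,\sigma^2)$ variable. Reassigning cells does not change this limit, because covariances converge and third moments stay bounded. By the definition of $\omega$,
$$
\frac1{2\pi}\int\mathbb E\,e^{iyS+i\langle x,\xi\rangle}\,dy=\Gamma_q(e^{i\langle x,\cdot\rangle}).\tag{10}
$$

Let
$$
U(z)=\frac{\sin^2z}{z^2}+\frac{\sin^2(z-1)}{(z-1)^2}.
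$$
Then $U(z)\asymp(1+z^2)^{-1}$, and $\hat U(y)=\int U(z)e^{-iyz}dz$ is continuous with compact support. For fixed $x$ and $y_0$, Fourier inversion gives
$$
\sqrt n\,\mathbb E\big[U(S_0)e^{iy_0S_0+i\langle x,\xi_0\rangle}\big]
=\frac{\sqrt n}{2\pi}\int\hat U(y-y_0)\,\mathbb E\,e^{iyS_0+i\langle x,\xi_0\rangle}\,dy.\tag{11}
$$

Suppose $f$ is non-lattice. On compact sets of $y$ excluding zero, the last expectation is uniformly exponentially small. Near zero, a second-order expansion of the one-sample characteristic function bounds its modulus by $A_xe^{-\eta ny^2}$, for some $A_x,\eta>0$. Substitute $y=y'/\sqrt n$. By dominated convergence and (10), expression (11) tends to $\hat U(-y_0)\Gamma_q(e^{i\langle x,\cdot\rangle})$.

In the lattice case, apply the same argument near each of the finitely many points $2\pi j/\ell$ in the range of integration. If $z_*$ is the limiting offset, the factor $\hat U(-y_0)$ becomes
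$$
\sum_j\hat U(2\pi j/\ell-y_0)e^{2\pi ijz_*/\ell}.
$$
By Poisson summation, this equals $\int U(z)e^{iy_0z}\mu(dz)$.

In both cases, Lévy's continuity theorem shows that the law of $(S_0,\xi_0)$, weighted by $\sqrt n\,U(z)$, converges weakly to $U(z)\mu(dz)\Gamma_q(d\xi)$. Integrate the bounded continuous function $\varphi/U$. ∎

*Proof of the upper bound in Theorem 1.* Fix $\eta>0$. Let $\vartheta$ be continuous and nondecreasing, equal to $0$ on $(-\infty,-\eta]$ and to $1$ on $[\eta,\infty)$. Use the test $\vartheta(\Phi(W))$. By (8) and Claim 3, its errors are bounded by functions $u,v$ for which $\sqrt n$ times the bracket in (6) tends to
$$
I_h=\iint\Big[\vartheta(z+h)e^{-(1-s)z}+(1-\vartheta(z+h))\rho\,e^{sz}\Big]\,d\mu\,d\Gamma_q.
$$

Let $h_A=[\log\rho^*]_{-A}^{A}$. By (4), we may replace $\rho$ by $\rho^*$ in $I_{h_A}$. The inner integral is then $O(1+\rho^*)$ uniformly in $A$, since $h_A$ lies between $0$ and $\log\rho^*$. Wherever $h_A=\log\rho^*$, the integrand is at most $e^\eta\min\{e^{-(1-s)z},\rho^*e^{sz}\}$. Hence
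$$
\limsup_{A\to\infty}I_{h_A}\le e^\eta I(\mu).
$$

Convolve $h_A$ on $H'$ with a smooth, compactly supported probability kernel, and compose with the orthogonal projection $H\to H'$. The result is bounded, Lipschitz and increasing, so it is an admissible $h$. As the kernel shrinks, it converges to $h_A$ almost everywhere on $H'$, and $I_h\to I_{h_A}$. Now let $A\to\infty$ and $\eta\downarrow0$. ∎

*Evaluation of the constant.* For $x>0$,
$$
\int\min\{e^{-(1-s)z},xe^{sz}\}\,dz=\frac{x^{1-s}}{s(1-s)}.
$$
This gives the non-lattice formula. If $\rho^*=\rho$, then $G=\omega(\gamma_q^s\gamma_p^{1-s})$, and
$$
\gamma_q^s\gamma_p^{1-s}=\Big(\frac{\theta_0^s\theta_1^{1-s}}{|r|}\prod_j\frac{r_j}{q_j^sp_j^{1-s}}\Big)^{1/2}\gamma_r.
$$
Since $r=c$ on $M$, the integral $\omega(\gamma_r)$ is the density at zero of a centred Gaussian with variance $r(f^2)-r(f)^2/|r|$. This proves (5). ∎

## Appendix C: Proofs for the Converse

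We first show that one i.i.d. sample can be hidden inside a larger one. The density ratio below need not be bounded away from one.

**Claim 7.** *Let $\nu=\varrho\nu'$ be finite nonzero measures with $\varrho<1$ a.e. Let $j=n|\nu|+O(\sqrt n)$ and $j'=n|\nu'|+O(\sqrt n)$. Then $\bar\nu^{j}$ and $(\bar\nu')^{j'}$ can be coupled so that the first sample is a sub-multiset of the second with probability $1-o(1)$.*

*Proof.* Fix $A>0$, and put $\delta=A/\sqrt n$ and $\nu_n=\min\{\varrho,1-\delta\}\nu'$. The densities of $\nu$ and $\nu_n$ differ by at most $\delta$, and only on $\{\varrho>1-\delta\}$. This set has measure $o(1)$. Thus $|\nu|-|\nu_n|=o(n^{-1/2})$, and the squared Hellinger distance between $\nu$ and $\nu_n$ is $o(1/n)$. The latter bound survives normalisation. So $\bar\nu^j$ and $\bar\nu_n^j$ are $o(1)$ apart in total variation.

Since $\nu_n/(1-\delta)\le\nu'$, a draw from $\bar\nu'$ can be generated by drawing from $\bar\nu_n$ with probability $|\nu_n|/((1-\delta)|\nu'|)$, and from a residual law otherwise. Among $j'$ draws, the number of the first kind has variance $O(n)$ and mean $j+A|\nu|\sqrt n+O(\sqrt n)$. For large $n$, the implied constants do not depend on $A$.

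By Chebyshev's inequality, this number is at least $j$ with probability $1-O(A^{-2})$. Use the first $j$ such draws as the smaller sample, adding fresh draws if there are too few. Let $n\to\infty$ and then $A\to\infty$. ∎

The claim holds for arbitrary sequences $j,j'$, so it is uniform over fixed $O(\sqrt n)$ ranges.

*Proof of Claim 4.* It suffices to show that every subsequence has a further subsequence on which the bound holds.

*Step 1: limits of covers.* By Claim 3, we may assume that the measures
$$
\sqrt n\,\bar q^{n_0}\big(u\,\mathbf 1\{(S_0,\xi_0)\in\cdot\,\}\big),\qquad
\sqrt n\,\bar p^{n_1}\big(v\,\mathbf 1\{(S_1,\xi_1)\in\cdot\,\}\big)
$$
converge vaguely. Their limits are $u_\infty\,(\mu\otimes\Gamma_q)$ and $v_\infty\,(\mu\otimes\Gamma_p)$, for some $[0,1]$-valued functions $u_\infty,v_\infty$. Inserting the indicators of typical sets does not change these limits.

*Step 2: coupling.* Let $\bar u(N,\mathbf x)$ be the tilted conditional mean of $u$, given that $W_0$ has count vector $N$ and that the points in $M$ form the list $\mathbf x$. Define $\bar v(N,\mathbf x)$ in the same way from $W_1$. Given the counts, the points in each cell are i.i.d. from the tilted law conditioned on that cell. In particular, $\mathbf x$ has the same conditional law under both hypotheses.

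Fix $\zeta\in\mathcal C$. Choose integer vectors
$$
\zeta_n=i(\mathbf e_{B^\circ}-\mathbf e_B)+j(\mathbf e_T-\mathbf e_{T^\circ})
$$
with $i,j\ge0$ and $\zeta_n/\sqrt n\to\zeta$. Condition $W_0$ to have count vector $N+\zeta_n$ and $W_1$ to have count vector $N$. The actual numbers of points are then as follows.

| | $B$ | $B^\circ$ | $M$ | $T^\circ$ | $T$ |
|---|---|---|---|---|---|
| $x^{n_0}$ | $N_B+d_0-i$ | $N_{B^\circ}+i$ | $N_M$ | $N_{T^\circ}-j$ | $N_T+j$ |
| $y^{n_1}$ | $N_B$ | $N_{B^\circ}$ | $N_M$ | $N_{T^\circ}$ | $N_T+d_1$ |

Suppose $\xi$ is bounded. By Claim 7, with probability $1-o(1)$ we can place the points of $y$ in $B$ among those of $x$, and the points of $x$ in $T$ among those of $y$. In $B^\circ$ and $T^\circ$ the conditional laws agree, so the shorter list can be taken inside the longer one. The two samples then share at least $\sum_{l\in J} N_l=k$ points. Therefore
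$$
\bar u(N+\zeta_n,\mathbf x)+\bar v(N,\mathbf x)\ge1-o(1),\tag{12}
$$
uniformly in $\mathbf x$ and in bounded $\xi$. Also $S_0=S_1$ for these data, because $f$ is constant on $B\cup B^\circ$ and on $T\cup T^\circ$.

*Step 3: passage to the limit.* By Stirling's formula, the two tilted probabilities of a count vector $N$ are
$$
(1+o(1))\,n^{-(|J|-1)/2}\gamma_q(\xi)\quad\text{and}\quad(1+o(1))\,n^{-(|J|-1)/2}\gamma_p(\xi),
$$
uniformly for bounded $\xi$. Let $\varphi\ge0$ be continuous with compact support. Multiply (12) by $\sqrt n\,n^{-(|J|-1)/2}\varphi(S_1,\xi_1)$, integrate over $\mathbf x$, and sum over $N$. Step 1 and Claim 3 give
$$
\iint\big[u_\infty(z,\xi)\varphi(z,\xi-\zeta)+v_\infty(z,\xi)\varphi(z,\xi)\big]\,d\mu\,d\omega\ge\iint\varphi\,d\mu\,d\omega.
$$
The measure $\omega$ is invariant under translation by $\zeta$. Hence, for each $\zeta\in\mathcal C$,
$$
u_\infty(z,\xi+\zeta)+v_\infty(z,\xi)\ge1\quad\text{a.e.}\tag{13}
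$$

*Step 4: the Gaussian problem.* For $\mu$-almost every $z$, inequality (13) holds a.e. in $\xi$ simultaneously for a countable dense set of $\zeta$. Fix such a $z$. Convolve both functions on $H'$ with the same smooth probability kernel, obtaining $\tilde u$ and $\tilde v$. By continuity, these satisfy (13) for all $\xi\in H'$ and $\zeta\in\mathcal C$.

The function $\psi(\xi)=\inf_{\zeta\in\mathcal C}\tilde u(\xi+\zeta)$ is increasing, with $\tilde u\ge\psi$ and $\tilde v\ge1-\psi$. By (4), $\Gamma_p(1-\psi)\ge\Gamma_q(\rho^*(1-\psi))$. Consequently
$$
e^{-(1-s)z}\Gamma_q(\tilde u)+e^{sz}\Gamma_p(\tilde v)\ge\Gamma_q\big(\min\{e^{-(1-s)z},\rho^*e^{sz}\}\big).
$$
Shrinking the kernel gives the same inequality for $u_\infty(z,\cdot)$ and $v_\infty(z,\cdot)$. Integrate it against $\mu$. Integrals of nonnegative continuous functions are lower semicontinuous under vague convergence, so
$$
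\liminf\sqrt n\Big[\bar q^{n_0}(u\mathbf 1_{\mathcal G_0}e^{-(1-s)S_0})+\bar p^{n_1}(v\mathbf 1_{\mathcal G_1}e^{sS_1})\Big]\ge I(\mu).
$$
The claim follows from (6). ∎

## Appendix D: Proofs for the Four-Error Trade-off

*Proof of Claim 5.* Suppose (2) fails. Claim 1 handles memoryless ingress. In the other models, $\nu=\min\{\theta_0P_0,\theta_1P_1\}$ has mass at least $\kappa$. Under $\mathcal H_i$, each clean point can be generated as a draw from $\bar\nu$ with probability $|\nu|/\theta_i$. The number of such draws is binomial with mean at least $k-O(1)$. It is at least $k$ with probability bounded away from zero, by the central limit theorem, or trivially if $|\nu|=\theta_i$.

Choose the two numbers independently, and use a common list of draws from $\bar\nu$. The clean samples then share $k$ points with probability bounded away from zero. The cover property keeps $\alpha+\beta$ bounded away from zero.

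Now assume (2), and let $(x_0,x_1)$ be achievable. By Theorem 1 and (7), every $s$ satisfies $x_0\le\lambda_0(s)$ or $x_1\le\lambda_1(s)$. These conditions define two relatively closed sets covering $(0,1)$. By Claim 2, the second condition fails near $0$ and the first fails near $1$, so both sets are nonempty. By connectedness they intersect.

Conversely, suppose $(x_0,x_1)\le(\lambda_0(s),\lambda_1(s))$. Apply (9) with $t=n(x_0-x_1)$. By (7), this achieves the exponents $(x_0+\Delta,x_1+\Delta)$, where
$$
\Delta=s(\lambda_0(s)-x_0)+(1-s)(\lambda_1(s)-x_1).
$$
We have $\Delta\ge0$, and $\Delta>0$ if either inequality is strict. ∎

*Proof of Claim 6.* We first record an implication, valid along any subsequence:
$$
\alpha_n+e^{-t_n}\beta_n=O(\sqrt n\,R_n(t_n))\quad\Longrightarrow\quad t_n=n(\lambda_0-\lambda_1)+o(\sqrt n).\tag{14}
$$
Indeed, by (7), the bound on $\alpha_n$ gives the upper estimate on $t_n$, and the bound on $e^{-t_n}\beta_n$ gives the lower estimate.

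For (i), consider the pairs that dominate the errors of some test. This set is convex, since worst-case errors are convex in the test. It is closed under increasing coordinates and contains $(0,1)$ and $(1,0)$. If (i) fails along a subsequence, a separating line therefore has two positive coefficients. So there are $t_n$ with
$$
\mathsf{Risk}_n(t_n)\ge(1+\eta)(\alpha_n+e^{-t_n}\beta_n)\ge(1+\eta)R_n(t_n).
$$
By (9) and (14), Theorem 1 applies to $t_n$, which is a contradiction.

If (ii) fails along a subsequence, there are $t_n$ with $(1+\eta)(\alpha_n+e^{-t_n}\beta_n)<R_n(t_n)$. By (14), Claim 4 applies to $t_n$, which is again a contradiction. ∎
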